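# On the Number of Classes Predicted by Multicategory Truncated-Hinge-Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the hinge loss is a common way to protect the Support Vector Machine (SVM) against outliers. Wu and Liu [WL07a] truncated the multicategory hinge loss of [LLW04] and proved that Fisher consistency is preserved. In this paper, we ask how many of the $k\ge 3$ classes the resulting classifier actually predicts. We study global minimizers with truncation location $-1<s\le 1$ and vanishing regularization. For the linear kernel and continuous elliptical inputs in any dimension $d\ge3$, we show that the answer is asymptotically at most two, whatever the conditional distribution of the labels. The error converges to that of the best linear rule using only two labels, even in examples where the untruncated machine attains the Bayes error. In dimension two, the statement holds for unimodal elliptical inputs and fails for some other elliptical inputs. The collapse also occurs with the Gaussian kernel, for uniform inputs on a sphere, class probabilities bounded away from zero, and tuning parameter $d\ll C\ll\min(d^2,n)$.

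*Key words and phrases.* Classification, covering by halfspaces, elliptical distribution, Fisher consistency, sum-to-zero constraint, truncation.

## 1. Introduction

A multicategory large margin classifier fits one decision function per class and predicts the class whose function is largest. The multicategory SVM (MSVM) of [LLW04] requires these functions to sum to zero and charges a hinge loss to every function other than that of the observed class. To limit the influence of mislabeled points, [WL07a] truncated each of these hinge terms at a location $s$. They proved that the resulting robust MSVM (RMSVM) is Fisher consistent for $s\ge0$. In experiments with $s=1$, they found it more accurate than the MSVM.

Fisher consistency concerns minimization over all measurable functions, and it is known to give limited protection in smaller function spaces. For example, [LS13] constructed linearly separable problems on which a consistent convex loss fails with linear functions, and [DGI16] showed that Fisher consistent multicategory SVMs can miss the right boundaries in low-dimensional feature spaces. These results concern convex losses and particular labelings. In the positive direction, [AMMZ22] bounded the misclassification error in restricted function spaces for several losses, including the RMSVM loss with $s=0$, which they call the constrained $\rho$-margin loss. Their bound contains a distribution-dependent term, the minimizability gap, and does not identify the fitted classifier. Since the binary truncated hinge loss approaches a multiple of the misclassification loss under rescaling, one might expect truncation to remove the defects of convex losses.

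In this paper, we ask how many classes the RMSVM predicts. Let $-1<s\le1$, and let the regularization vanish as the sample grows. We show that, for continuous elliptical inputs in dimension at least three, the globally optimal linear RMSVM asymptotically predicts at most two classes, and we identify its limiting error. No assumption is made on the labels, and additional dimensions do not help. For $k$ symmetric, linearly separable classes with Gaussian inputs, the error of the MSVM tends to $0$ while that of the RMSVM tends to $1-2/k$. Thus the failure is caused by truncation, and the minimizability gap cannot be dropped even for such data. To our knowledge, neither the two-class limit nor its validity for all labelings has been observed before.

When the class probabilities are bounded away from zero, we also obtain an inequality whose constant does not depend on the dimension. It extends the collapse to symmetric log-concave inputs with randomly contaminated linear labels. It also covers the Gaussian kernel on a high-dimensional sphere, for a range of tuning parameters.

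The mechanism is geometric. By the sum-to-zero constraint, the halfspaces on which the decision functions are positive cover the input space, and the truncated loss charges for their overlaps. Two halfspaces can cover without overlap. We prove that, for the elliptical inputs above, the overlap needed to admit a third class always costs more than that class can save.

Section 2 reviews the RMSVM and reduces it to a covering problem. Section 3 solves this problem and derives the collapse. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2. The Truncated-Hinge-Loss MSVM and Its Covering Problem

### 2.1. Truncated-Hinge-Loss MSVM

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$. Denote the law of $X$ by $\mu$, and let $p_j(x)=P(Y=j\mid X=x)$. **Throughout, $k\ge3$ and $-1<s\le1$ are fixed.** The truncated hinge function is
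$$T_s(u)=\min\{[1+u]_+,\,1+s\}=\int_{-1}^s I(u>t)\,dt. \tag{2.1}$$
It is 1-Lipschitz, and $T_s(0)\ge(1+s)/2$.

Let $f=(f_1,\dots,f_k)$ with $f_j=h_j+b_j$, where $h_j$ belongs to a reproducing kernel Hilbert space and $b_j\in\mathbb R$. The RMSVM minimizes
$$\frac1n\sum_{i=1}^n\sum_{j\ne y_i}T_s(f_j(x_i))+\frac1{2C}\sum_{j=1}^k\|h_j\|^2
\quad\text{subject to }\sum_{j=1}^kf_j=0, \tag{2.2}$$
where $C=C_n>0$. The MSVM uses $[1+u]_+$ in place of $T_s(u)$. We write $\hat f_n$ for a global minimizer of (2.2), or more generally for a feasible point whose objective is within $\delta_n$ of the infimum, where $\delta_n\to0$ is nonrandom. The population risk is
$$R_s(f)=E\sum_{j\ne Y}T_s(f_j(X)).$$

The classifier is $\phi_f=\operatorname{argmax}_j f_j$, with ties broken in a fixed order. Define
$$\operatorname{err}(f)=P(\phi_f(X)\ne Y),\qquad
\operatorname{out}(f)=\min_{i\ne j}P(\phi_f(X)\notin\{i,j\}).$$
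Thus $\operatorname{out}(f)$ is the probability of a prediction outside the two most frequently predicted classes.

For the linear kernel, $f_j(x)=\langle w_j,x\rangle+b_j$ and $\|h_j\|=|w_j|$. Let $\mathcal L$ be the space of such $f$ with $\sum_jf_j=0$, and let $|f|$ be the Euclidean norm of the coefficients. A *two-class linear rule* predicts one class on $\{g>0\}$ and another class elsewhere, where $g$ is affine and possibly constant. Let $\operatorname{err}_2$ be the infimum of the errors of these rules. Constant rules show that $\operatorname{err}_2\le1-1/k$.

### 2.2. Covering by Halfspaces

Suppose that every hyperplane has $\mu$-measure zero. For $f\in\mathcal L$, put
$$A_j=\{f_j>0\},\qquad \mu_j=\mu(A_j),\qquad \Gamma(f)=\sum_{j=1}^kP(X\in A_j,\ Y\ne j).$$
If $f\ne0$, then $\max_jf_j(X)>0$ almost surely. Hence the $A_j$ cover $\mathbb R^d$ up to a null set, and $\operatorname{err}(f)\le\Gamma(f)$. The function $\Gamma$ is invariant under positive scaling, and it is lower semicontinuous by Fatou's lemma.

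Let $\Gamma^*$ be the infimum of $\Gamma$ over $\mathcal L\setminus\{0\}$. Taking $f_i=g=-f_j$ and all other components zero gives $\Gamma^*\le\operatorname{err}_2$. The following theorem shows that the linear RMSVM solves this covering problem.

**Theorem 2.1.** *Suppose that hyperplanes have $\mu$-measure zero. Then $\inf_{\mathcal L}R_s=(1+s)\Gamma^*$. If the kernel is linear and $C\to\infty$, then almost surely $R_s(\hat f_n)\to(1+s)\Gamma^*$, $\hat f_n\ne0$ for large $n$, and every limit point $\bar f$ of $\hat f_n/|\hat f_n|$ satisfies $\Gamma(\bar f)=\Gamma^*$.*

**Proof.** We use uniform random variables with a constant sum, a device familiar from [GR81]. Let $\xi_1,\dots,\xi_k$ be equally spaced unit vectors in a plane of $\mathbb R^3$, and let $U$ be uniform on the unit sphere of $\mathbb R^3$. Put $\rho=(1+s)/2$ and $\tau_j=\rho\langle\xi_j,U\rangle$. Each $\tau_j$ is uniform on $[-\rho,\rho]$, $\sum_j\tau_j=0$, and the support of $\tau$ contains $0$.

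Since $s\le1$, the interval $[-1,s]$ is a translate of $[-\rho,\rho]$ by a nonpositive amount. By (2.1), $T_s(u)\ge(1+s)P(u>\tau_j)$. As $f-\tau\in\mathcal L\setminus\{0\}$ almost surely,
$$R_s(f)\ge(1+s)E_\tau\Gamma(f-\tau)\ge(1+s)\Gamma^*. \tag{2.3}$$
Conversely, given $f\ne0$, choose a constant vector $v$ with zero sum and with $v_j=-1$ whenever $f_j\equiv0$. Then $R_s(tf+v)\to(1+s)\Gamma(f)$ as $t\to\infty$. This proves the first claim.

By (2.1) and the Vapnik–Chervonenkis theorem for halfspaces, the empirical risk converges to $R_s$ uniformly on $\mathcal L$, almost surely. The penalty of any fixed $f$ tends to zero, so $R_s(\hat f_n)\to(1+s)\Gamma^*$. Since $R_s$ is continuous and
$$R_s(0)=(k-1)T_s(0)\ge1+s>(1+s)\Gamma^*,$$
the sequence $\hat f_n$ eventually stays away from $0$.

Take a subsequence along which $\hat f_n/|\hat f_n|\to\bar f$ and $|\hat f_n|\to L\in(0,\infty]$. By (2.3), scale invariance, lower semicontinuity and Fatou's lemma,
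$$E_\tau\Gamma(\bar f-\tau/L)\le\Gamma^*.$$
Hence $\Gamma(\bar f-\tau/L)=\Gamma^*$ for almost every $\tau$. Letting $\tau\to0$ through such values gives $\Gamma(\bar f)\le\Gamma^*$. $\square$

## 3. Collapse to Two Classes

### 3.1. Comparison with Two-Class Rules

We first derive two lower bounds on $\Gamma(f)-\operatorname{err}_2$ in which the labels do not appear. Denote
$$\Delta=\mu_1+\mu_2-1,\qquad B=A_1^c\cap A_2^c,\qquad W=\bigcup_{j\ge3}A_j.$$

**Lemma 3.1.** *For every distribution of $(X,Y)$, every $f\in\mathcal L$, and every numbering of the classes,*
$$2(\Gamma(f)-\operatorname{err}_2)\ge\Delta-\mu(B), \tag{3.1}$$
$$2(\Gamma(f)-\operatorname{err}_2)\ge\Delta+(\mu_1+\mu_3-1)+\mu(A_1^c\cap A_2\cap W). \tag{3.2}$$

**Proof.** Let $I_j$ and $I_W$ be the indicators of $X\in A_j$ and $X\in W$. Put $\Lambda=\sum_{j\ne Y}I_j$, so that $\Gamma(f)=E\Lambda$. Let $r_{ij}$ be the two-class linear rule that predicts $i$ on $A_i$ and $j$ elsewhere. If $M$ counts the mistakes made at $(X,Y)$ by two such rules, then $2(\Gamma(f)-\operatorname{err}_2)\ge E(2\Lambda-M)$.

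For (3.1), use $r_{12}$ and $r_{21}$. On $B$ we have $2\Lambda-M\ge-2$. If exactly one of $I_1,I_2$ equals one, both rules predict that class, and $2\Lambda-M\ge0$. On $A_1\cap A_2$ they predict $1$ and $2$. Then either $Y\in\{1,2\}$, $\Lambda\ge1$ and $M=1$, or else $\Lambda\ge2$ and $M=2$. Thus
$$E(2\Lambda-M)\ge\mu(A_1\cap A_2)-2\mu(B)=\Delta-\mu(B).$$

For (3.2), use $r_{21}$ and $r_{31}$. The same reasoning gives the following bounds for every value of $Y$.

| $I_1I_2I_3$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| Predictions | 1, 1 | 1, 1 | 2, 1 | 1, 3 | 2, 1 | 1, 3 | 2, 3 | 2, 3 |
| $2\Lambda-M\ge$ | $-2$ | $0$ | $I_W-1$ | $-1$ | $1$ | $1$ | $1$ | $2$ |

In column 010, note that $\Lambda\ge I_W$ and $M=1$ if $Y=2$, while $\Lambda\ge1$ if $Y\ne2$. The last row equals
$$2I_1+I_2+I_3-2+(1-I_1)I_2I_W,$$
whose expectation is the right side of (3.2). $\square$

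### 3.2. Elliptical Inputs

We will show that the right side of (3.1) or of (3.2) is positive under the following condition.

**(E)** $X$ is an invertible affine image of an orthogonally invariant random vector $Z$ with $P(Z=0)=0$. Either $d\ge3$, or $d=2$ and $Z$ has a density that is nonincreasing in $|z|$.

Condition (E) includes nondegenerate normal and $t$ distributions, and uniform distributions on solid ellipsoids, in every dimension $d\ge2$. It implies that hyperplanes are null. The next lemma contains the two other consequences that we need.

**Lemma 3.2.** *Assume (E).*

(i) *The distribution function $F$ of a coordinate of $Z$ has an even density $F'$ that is nonincreasing on $(0,\infty)$.*

(ii) *Project $Z$ on a plane through the origin. Fix $z\ne0$ in this plane, and let $\theta$ be the polar angle about $z$, measured from the ray toward the origin. There is an even function $\ell\ge0$, nondecreasing in $|\theta|$, such that the sector $\{\pi+\alpha<\theta<\pi+\beta\}$ has probability $\int_\alpha^\beta\ell$ whenever $-\pi/2\le\alpha\le\beta\le\pi/2$.*

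**Proof.** If $d\ge3$, a three-dimensional projection of $Z$ is a mixture of uniform distributions on spheres. If $d=2$, then $Z$ is a mixture of uniform distributions on discs. Each of these is the projection of a uniform distribution on a sphere in $\mathbb R^4$, so this case reduces to the first. Both claims are preserved by mixtures, so it suffices to treat the uniform distribution on a sphere of radius $r$ in $\mathbb R^3$.

A coordinate is then uniform on $[-r,r]$, which gives (i). The planar density is $(2\pi r)^{-1}(r^2-|x|^2)^{-1/2}$ on $|x|<r$. Let $c=|z|$ and $y=c\cos\theta$, where $|\theta|<\pi/2$. The point at distance $t$ from $z$ in direction $\pi+\theta$ has squared norm $c^2+2ty+t^2$. Hence $\ell=0$ if $r\le c$. Otherwise, with $q=\sqrt{r^2-c^2}$,
$$2\pi r\,\ell(\theta)=\int_0^{\sqrt{q^2+y^2}-y}\frac{t\,dt}{\sqrt{q^2-2ty-t^2}}
=q-y\arctan\frac qy=\int_0^q\frac{t^2}{t^2+y^2}\,dt.$$
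This decreases in $y$, and therefore increases in $|\theta|$. $\square$

We can now solve the covering problem.

**Theorem 3.3.** *Assume (E), and let the conditional distribution of $Y$ be arbitrary. For every nonzero $f\in\mathcal L$:*

(i) *the two largest of $\mu_1,\dots,\mu_k$ sum to at least one;*

(ii) *$\Gamma(f)\ge\operatorname{err}_2$, with strict inequality if at least three of the $\mu_j$ are positive.*

*In particular, $\Gamma^*=\operatorname{err}_2$.*

**Proof.** The claims are affinely invariant, so take $X=Z$. Put $a_j=b_j/|w_j|$. When $w_j=0$, put $a_j=+\infty$ if $b_j>0$ and $a_j=-\infty$ otherwise. Then $\mu_j=F(a_j)$. Number the classes so that $a_1\ge\dots\ge a_k$. The nonzero components of $f$ sum to zero, so $a_1\ge0$. By Lemma 3.2(i), $F$ is strictly increasing on the set where $0<F<1$.

If $\mu_3=0$, then $A_1\cup A_2$ has probability one and $\phi_f$ agrees almost surely with a two-class linear rule. Both claims follow. Assume from now on that $\mu_3>0$. We distinguish two cases.

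**Case 1: $\mu_1+\mu_3\ge1$.** Then (i) holds, and all three terms on the right of (3.2) are nonnegative. One of the first two is positive unless $\mu_2=\mu_3=1-\mu_1$. In that event $a_2=a_3=-a_1$ is finite, and we show that the third term is positive.

- Suppose $a_1>0$. Since $b_j\le-a_1|w_j|$ for $j\ge2$,
$$0=\sum_jb_j\le a_1\Big(|w_1|-\sum_{j\ge2}|w_j|\Big)\le0.$$
Equality in the triangle inequality makes $w_2$ and $w_3$ positive multiples of $-w_1$. Thus $A_2=A_3=\{f_1<0\}$, and the third term equals $\mu_3>0$.

- Suppose $a_1=0$. Then all $b_j$ vanish, so every nonzero $f_j$ has $a_j=0$, and these classes can be renumbered freely. Since $\mu_1+\mu_2+\mu_3>1$, with positive probability two components are positive, and then another is negative. Renumber so that $\mu(f_1<0,\ f_2>0,\ f_3>0)>0$.

**Case 2: $\mu_1+\mu_3<1$.** Now $0\le a_1<-a_3<\infty$, so $w_1,w_2,w_3$ are nonzero. Put $w=w_1+w_2$ and $b=b_1+b_2$. The sum-to-zero constraint gives $b\ge|a_3|\sum_{j\ge3}|w_j|>0$. Consequently,
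$$b\ge|a_3||w|\qquad\text{and}\qquad a_1|w_1|+a_2|w_2|=b>a_1|w|. \tag{3.3}$$
As $|w|\ge|w_1|-|w_2|$, we get $a_1+a_2>0$. Therefore
$$\Delta=F(a_1)-F(-a_2)>0,$$
which proves (i).

If $w_1$ and $w_2$ are parallel, then (3.3) and $a_2\le a_1$ force them to have opposite directions. Since $a_1+a_2>0$, the set $B$ is empty, and (3.1) proves (ii).

Otherwise, project on the plane spanned by $w_1$ and $w_2$. Let $z$ be the point of this plane where $f_1=f_2=0$. Since $b>0$, we have $c=|z|>0$. Let $e=-z/c$, and let $u_1,u_2,u$ be the unit vectors along $w_1,w_2,w$. Then $a_i=c\langle u_i,e\rangle$ for $i=1,2$, and by (3.3),
$$a:=b/|w|=c\langle u,e\rangle\ge|a_3|>a_1\ge a_2.$$
The vector $u$ lies inside the shorter arc from $u_1$ to $u_2$. Hence $\langle\cdot,e\rangle$ has its maximum over this arc at an interior point, which must be $e$.

Measure angles from $e$, oriented so that $u_1$ has a negative angle $\theta_2-\pi/2$ and $u_2$ has a positive angle $\theta_1+\pi/2$. Because the arc is shorter than $\pi$ and $a_1\ge a_2$,
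$$-\theta_2\le\theta_1<\theta_2<\pi/2,\qquad a_1=c\sin\theta_2,\qquad a_2=-c\sin\theta_1.$$
In polar coordinates about $z$, up to null sets,
$$A_1=\{\theta_2-\pi<\theta<\theta_2\},\quad A_2=\{\theta_1<\theta<\theta_1+\pi\},\quad B=\{\pi+\theta_1<\theta<\pi+\theta_2\}.$$

Define $\gamma\in(\theta_2,\pi/2]$ by $a=c\sin\gamma$. The angle between $u$ and $e$ is $\pi/2-\gamma$, so the halfspace $\{f_1+f_2<0\}$ contains the sector $\{|\theta-\pi|<\gamma\}$. By the sum-to-zero constraint, this halfspace lies in $W$. Thus $A_1^c\cap A_2\cap W$ contains $\{\pi-\gamma<\theta<\pi-\theta_2\}$. Lemma 3.2(ii) now gives
$$\mu(B)=\int_{\theta_1}^{\theta_2}\ell,\qquad \mu(A_1^c\cap A_2\cap W)\ge\int_{\theta_2}^{\gamma}\ell.$$
With $D(\theta)=c\cos\theta\,F'(c\sin\theta)$, we also have
$$\Delta=\int_{\theta_1}^{\theta_2}D,\qquad \mu_1+\mu_3-1\ge F(a_1)-F(a)=-\int_{\theta_2}^{\gamma}D.$$
Substituting in (3.1) and (3.2), we obtain
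$$2(\Gamma(f)-\operatorname{err}_2)\ge\max\Big\{\int_{\theta_1}^{\theta_2}(D-\ell),\ \ \Delta-\int_{\theta_2}^{\gamma}(D-\ell)\Big\}.$$

By Lemma 3.2, $D-\ell$ is even and nonincreasing in $|\theta|$. If the first entry is not positive, then $D-\ell\le0$ at some point with $|\theta|<\theta_2$, and hence on all of $(\theta_2,\gamma)$. The second entry is then at least $\Delta>0$. $\square$

Our main result follows.

**Theorem 3.4.** *Assume (E), and let the conditional distribution of $Y$ be arbitrary. If the kernel is linear, $-1<s\le1$ and $C\to\infty$, then almost surely*
$$\operatorname{out}(\hat f_n)\to0\qquad\text{and}\qquad\operatorname{err}(\hat f_n)\to\operatorname{err}_2.$$

**Proof.** Work on the event of probability one from Theorem 2.1. Every subsequence has a further subsequence along which $\hat f_n/|\hat f_n|$ converges to some $\bar f$, and $\Gamma(\bar f)=\operatorname{err}_2$. By Theorem 3.3, all components of $\bar f$ except two, say $\bar f_1$ and $\bar f_2$, are almost surely nonpositive.

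These two components are not identical, since otherwise both would be positive almost surely and $\Gamma(\bar f)\ge1$. Thus $\bar f(X)$ almost surely has a unique largest component, and $\phi_{\bar f}$ agrees almost surely with a two-class linear rule. It follows that
$$\operatorname{err}_2\le\operatorname{err}(\bar f)\le\Gamma(\bar f)=\operatorname{err}_2.$$
Along the subsequence, $\phi_{\hat f_n}\to\phi_{\bar f}$ $\mu$-almost everywhere. Bounded convergence gives both limits. $\square$

### 3.3. Contaminated Labels

The RMSVM was designed for contaminated labels. In that setting the collapse can be made quantitative. For any $f$ with zero sum, linear or not, define
$$V(f)=\min_{i\ne i'}\sum_{j\notin\{i,i'\}}ET_s(f_j(X)).$$
The largest component of $f$ is nonnegative, so $\operatorname{out}(f)\le V(f)/T_s(0)$.

**Theorem 3.5.** *Let $0<\eta<1/k$, and suppose that one of the following holds:*

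(a) *$X$ satisfies (E), and $p_j\ge\eta$ for all $j$;*

(b) *$X$ has a log-concave density symmetric about a point, and $p_j(x)=\eta+(1-k\eta)I(y^0(x)=j)$, where $y^0$ is the argmax of $k$ distinct affine functions.*

*Then, for every $f\in\mathcal L$,*
$$V(f)\le\frac{9}{(k-1)\eta}\big(R_s(f)-(1+s)\operatorname{err}_2\big). \tag{3.4}$$
*In particular, with the linear kernel and $C\to\infty$, $\operatorname{out}(\hat f_n)\to0$ almost surely.*

**Proof.** By continuity we may assume $f\ne0$. Write $p_j=\eta+(1-k\eta)p_j^0$, and mark by a superscript $0$ the quantities computed from the class probabilities $p^0_j$. We proceed in two steps.

*Step 1.* Every nonzero element of $\mathcal L$, numbered so that $\mu_1\ge\dots\ge\mu_k$, satisfies
$$\mu_1+\mu_2\ge1\qquad\text{and}\qquad\Gamma^0\ge\operatorname{err}_2^0. \tag{3.5}$$

Under (a), this is Theorem 3.3. Under (b), center $X$ at the origin. We use the floating body theorem for symmetric log-concave measures; see [Bob10], and [MR91] for convex bodies. It states that, for $0<\delta<1/2$, the upper $\delta$-quantile $q_\delta(w)$ of $\langle w,X\rangle$ is a norm of $w$.

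If $\mu_2\ge1/2$, the first inequality is immediate. If $\mu_2<\delta<1/2$, then $b_j\le-q_\delta(w_j)$ for all $j\ge2$. Summing gives $b_1\ge q_\delta(w_1)$, and since $f_1\not\equiv0$, we get $\mu_1\ge1-\delta$. Now let $\delta\downarrow\mu_2$. For the second inequality,
$$\Gamma^0\ge\mu_1+\mu_2-P(y^0(X)\in\{1,2\})\ge P(y^0(X)\notin\{1,2\})\ge\operatorname{err}_2^0,$$
because a two-class linear rule separates classes $1$ and $2$ of $y^0$.

*Step 2.* Put
$$S=\sum_jT_s(f_j(X))-(1+s),\qquad Q=\sum_{j\ne\phi_f(X)}T_s(f_j(X)).$$
Since $1-p_j=(1-k\eta)(1-p^0_j)+(k-1)\eta$,
$$R_s(f)-(1+s)\operatorname{err}_2=(1-k\eta)\big(R^0_s(f)-(1+s)\operatorname{err}^0_2\big)+(k-1)\eta\,ES.$$
The first term on the right is nonnegative by Theorem 2.1 and (3.5). It remains to show that $V(f)\le9ES$.

If $\max_jf_j(X)\ge s$, then $Q=S$. Otherwise no term is truncated, so $\Sigma:=\sum_jT_s(f_j(X))\ge k\ge3$, and $S\ge\Sigma-2\ge\Sigma/3\ge Q/3$. Thus $Q\le3S$ in both cases. By (3.5),
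$$P(\phi_f(X)\ge3)\le\sum_{j\ge3}\mu_j\le\sum_j\mu_j-1\le EQ/T_s(0),$$
where the last step holds because each positive component other than the predicted one contributes at least $T_s(0)$ to $Q$. Therefore
$$V(f)\le EQ+(1+s)P(\phi_f(X)\ge3)\le3EQ\le9ES.$$
The final claim follows from Theorem 2.1 and $\Gamma^*\le\operatorname{err}_2$. $\square$

### 3.4. The Gaussian Kernel

The experiments of [WL07a] use the Gaussian kernel, with bandwidth comparable to the distances between inputs. In high dimensions, such kernels are known to behave like linear ones in suitable regimes [EK10, GMMM21]. Because the constant in (3.4) is free of $d$, the collapse carries over.

**Theorem 3.6.** *Fix $\sigma>0$ and $0<\eta<1/k$, and use the kernel $K(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. Let $X$ be uniform on the unit sphere of $\mathbb R^d$, $d=d_n$. Let the class probabilities, which may depend on $n$, satisfy $p_j\ge\eta$. If*
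$$d/C\to0,\qquad C/d^2\to0,\qquad C/n\to0,$$
*then $\operatorname{out}(\hat f_n)\to0$ in probability.*

**Proof.** The assumptions imply $d\to\infty$. Comparison with $f=0$ in (2.2) gives $\sum_j\|\hat h_j\|^2\le r^2:=2kC$ for large $n$. If $\|h\|\le r$, then $|h|\le r$, so moving $b$ to the nearest point of $[-r-1,r+1]$ does not change $T_s(h+b)$. The Rademacher bound for kernel balls and the contraction inequality [BM02] therefore show that the empirical risk differs from $R_s$ by $O_P(\sqrt{C/n})$, uniformly over $\max_j\|h_j\|\le r$ and all intercepts.

Next, take a two-class linear rule with error at most $\operatorname{err}_2+1/n$. We may suppose that it uses classes $1$ and $2$ and is given by $g(x)=\sqrt d(\langle u,x\rangle+b)$ with $|u|=1$. Define
$$f^t=(tg+k/2-1,\ -tg+k/2-1,\ -1,\dots,-1).$$
Outside $\{|tg|<k/2\}$, the loss of $f^t$ is $1+s$ times the misclassification loss of the rule. The density of $\sqrt d\langle u,X\rangle$ is bounded uniformly in $d\ge3$. Hence
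$$R_s(f^t)\le(1+s)\operatorname{err}_2+O(1/t+1/n).$$
On the sphere, $K(x,x')=e^{-1/\sigma^2}\sum_{m\ge0}\langle x,x'\rangle^m/(\sigma^{2m}m!)$, so $\|\langle u,\cdot\rangle\|^2\le\sigma^2e^{1/\sigma^2}$. The penalty of $f^t$ is thus $O(t^2d/C)$. Choosing $t=(C/d)^{1/3}$, we conclude that
$$R_s(\hat f_n)\le(1+s)\operatorname{err}_2+o_P(1). \tag{3.6}$$

The integral operator of $K$ acts on the spherical harmonics of degree $m$ by an eigenvalue $\lambda_m\ge0$. Their dimensions $N_m$ satisfy $\sum_mN_m\lambda_m=K(x,x)=1$. For $m\ge2$, we have $N_m\ge N_2\ge d^2/2$, so $\lambda_m\le2/d^2$. Let $\tilde f_n\in\mathcal L$ be the componentwise $L^2(\mu)$ projection of $\hat f_n$ on the affine functions. Then
$$\sum_jE_X\big(\hat f_{n,j}(X)-\tilde f_{n,j}(X)\big)^2\le2r^2/d^2\to0.$$
Since $T_s$ is Lipschitz, (3.6) also holds for $\tilde f_n$, and $V(\hat f_n)-V(\tilde f_n)\to0$. Theorem 3.5(a) gives $V(\tilde f_n)\to0$ in probability, and the result follows. $\square$

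## 4. Examples

### 4.1. Symmetric Classes

Let $d=k-1$, and let $X$ be standard normal or uniform on the unit ball. Let $v_1,\dots,v_k$ be the unit vectors pointing to the vertices of a centered regular simplex. Assign the label $\operatorname{argmax}_j\langle v_j,X\rangle$. Then, with probability $\epsilon\in[0,1-1/k)$, replace it by one of the other labels, chosen uniformly. For $k=3$ and the disc, the classes are three equal sectors, contaminated in the manner of [WL07a].

**Proposition 4.1.** *In this model, with the linear kernel and $C\to\infty$, the error of the MSVM converges almost surely to the Bayes error $\epsilon$. For $-1<s\le1$, the error of the RMSVM converges almost surely to $1-2/k+\epsilon/(k-1)$.*

**Proof.** A rule using only classes $i$ and $j$ has accuracy at most
$$E\max(p_i,p_j)=\frac2k(1-\epsilon)+\Big(1-\frac2k\Big)\frac{\epsilon}{k-1}=\frac2k-\frac\epsilon{k-1}.$$
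The sign of $\langle v_i-v_j,x\rangle$ attains this value, so Theorem 3.4 gives the second claim.

The MSVM risk $R_\infty$ is convex on $\mathcal L$ and dominates $E\sum_{j\ne Y}[f_j(X)]_+$. The latter is continuous and positively homogeneous, and it is positive for $f\ne0$ because $\Gamma(f)\ge\operatorname{err}_2>0$. Thus $R_\infty$ has a minimizer. Averaging over the symmetries of the simplex gives a minimizer of the form $f_j(x)=t\langle v_j,x\rangle$. The derivative of the risk in $t$ at $t=0$ is
$$-\Big(1-\frac{k\epsilon}{k-1}\Big)E\max_j\langle v_j,X\rangle<0,$$
so $t>0$. For the ball, the derivative keeps this value on $[0,1]$, so $t>1$. In both cases the hyperplane $\{f_j=-1\}$ meets the interior of the support, and $p_j<1$ near it.

Let $f'$ be another minimizer. Each convex term of $R_\infty$ must be affine on the segment from $f$ to $f'$. Hence $(1+f_j)(1+f_j')\ge0$ near that part of the hyperplane, which forces $1+f_j'=\kappa_j(1+f_j)$ for a constant $\kappa_j$. The constraint gives $\sum_j\kappa_jv_j=0$ and $\sum_j\kappa_j=k$, so every $\kappa_j=1$. The minimizer is therefore unique.

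The empirical MSVM objectives are convex and converge almost surely to $R_\infty$, locally uniformly. Their minimizers thus converge to $f$, and $\phi_f$ is the Bayes rule. $\square$

Table 1 lists some of these limits.

**Table 1.** Limiting errors from Proposition 4.1.

| $\epsilon$ | MSVM, any $k$ | RMSVM, $k=3$ | RMSVM, $k=5$ | RMSVM, $k=10$ |
|---|---|---|---|---|
| 0% | 0.000 | 0.333 | 0.600 | 0.800 |
| 10% | 0.100 | 0.383 | 0.625 | 0.811 |
| 20% | 0.200 | 0.433 | 0.650 | 0.822 |

### 4.2. The Exceptional Dimension

The additional requirement in (E) for $d=2$ cannot be omitted.

**Proposition 4.2.** *For $d=2$ and $k=3$, there is a distribution of $(X,Y)$, with $X$ orthogonally invariant and $P(X=0)=0$, such that the linear RMSVM with $C\to\infty$ satisfies $\liminf_n\operatorname{out}(\hat f_n)>0$ almost surely.*

**Proof.** Fix $z$ with $|z|=1$, and use the polar angle of Lemma 3.2. For small $\omega>0$, consider the halfplanes
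$$A_1=\{2\omega-\pi<\theta<2\omega\},\quad A_2=\{\omega<\theta<\pi+\omega\},\quad A_3=\{5\pi/6<\theta<11\pi/6\}.$$
A positive combination of their normals vanishes, so they arise from some $f\in\mathcal L$.

Spread masses $4$, $4/3$ and $2\pi$ uniformly over the centered circles of radii $r_0$, $1/2$ and $r_1$. Let $\mu$ be the normalized measure; we omit the normalizing factor below. Let $m_J$ be the mass of the sector covered by exactly the $A_j$ with $j\in J$.

For small $r_0$, the first circle lies in the sector covered only by $A_1$. The second circle gives $\{0<\theta<\alpha\}$ the mass $\frac4{3\pi}\arcsin(2\sin\alpha)$, for $0\le\alpha\le\pi/6$. As $r_1\to\infty$, the mass that the third circle gives a sector tends to its angle. In this limit,
$$m_1\ge4,\qquad m_2=\frac{5\pi}6+\frac23+O(\omega),\qquad m_{13}+m_{23}=\pi+O(\omega),$$
$$m_3=\omega,\qquad m_{12}=\Big(1+\frac8{3\pi}\Big)\omega+o(\omega).$$
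Put $m=m_{12}+m_{13}+m_{23}$. Since $2/3>\pi/6$ and $8<3\pi$, we can fix $\omega$, and then $r_0$ and $r_1$, so that
$$m_1>m,\qquad m_2>m,\qquad 2m_3>m_{12}.$$

Assign label $3$ on $A_3$, and labels $1$ and $2$ with equal probabilities on $A_1\cap A_2$. On each remaining sector, assign the index of the halfplane covering it. Then $\Gamma(f)=m$. Any classifier that omits class $1$, $2$ or $3$ has error at least $m_1$, $m_2$ or $m+m_3-m_{12}/2$, respectively. The minimum $m'$ of these three numbers exceeds $m$.

For every limit point $\bar f$ in Theorem 2.1, the largest components of $\bar f(X)$ are almost surely positive. Hence $\limsup_n\operatorname{err}(\hat f_n)\le\Gamma^*\le m$. Since $\operatorname{err}(\hat f_n)+\operatorname{out}(\hat f_n)\ge m'$, the claim follows. $\square$

## 5. Discussion

We have shown that, for $-1<s\le1$ and inputs satisfying (E), the globally optimal linear RMSVM with vanishing regularization learns a best two-class linear rule. The cause is the combination of termwise truncation with the sum-to-zero constraint. In contrast, the loss of [WL07b] truncates a hinge function of $f_y-\max_{j\ne y}f_j$ and does not charge for overlapping halfspaces. Our results do not conflict with Fisher consistency, and they do not apply to a fixed Gaussian kernel in a fixed dimension, such as the planar experiments of [WL07a].

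The theorems concern global and nearly global minimizers, whereas the difference convex algorithm of [WL07a] may stop at a local solution. This can be an advantage. In the model of Section 4.1, an algorithm whose error approaches the Bayes error cannot be an asymptotically exact minimizer of (2.2).

Two questions remain open. We have not determined whether the collapse persists for some finite $s>1$, where the argument for (2.3) fails. We also do not know whether Theorem 3.4 holds for all labelings when the inputs are only symmetric and log-concave.

## References

[AMMZ22] P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. Multi-class $H$-consistency bounds. In *Advances in Neural Information Processing Systems* 35, 2022.

[BM02] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[Bob10] S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields*, 147:303–332, 2010.

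[DGI16] Ü. Doğan, T. Glasmachers, and C. Igel. A unified view on multi-class support vector classification. *Journal of Machine Learning Research*, 17(45):1–32, 2016.

[EK10] N. El Karoui. The spectrum of kernel random matrices. *The Annals of Statistics*, 38:1–50, 2010.

[GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *The Annals of Statistics*, 49:1029–1054, 2021.

[GR81] N. Gaffke and L. Rüschendorf. On a class of extremal problems in statistics. *Mathematische Operationsforschung und Statistik, Series Optimization*, 12:123–135, 1981.

[LLW04] Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 99:67–81, 2004.

[LS13] P. M. Long and R. A. Servedio. Consistency versus realizable $H$-consistency for multiclass classification. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

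[MR91] M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*, 37:327–337, 1991.

[WL07a] Y. Wu and Y. Liu. On multicategory truncated-hinge-loss support vector machines. In *Prediction and Discovery*, Contemporary Mathematics 443, pages 49–58. American Mathematical Society, 2007.

[WL07b] Y. Wu and Y. Liu. Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, 102:974–983, 2007.
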